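# SHARP LIMITS OF PRINCIPAL COMPONENT ANALYSIS FOR DISTRIBUTIONALLY ROBUST CVaR WITH RANDOM EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) gives a small relaxation of a moment-based distributionally robust problem. We determine what this relaxation loses for conditional value-at-risk (CVaR) problems with a linear cost when the eigenvectors of the covariance matrix are uniformly random. The main tool is a two-sided criterion for a randomly rotated ellipsoid to meet a convex set. It holds with exponentially high probability and needs no assumption on the eigenvalues. We apply it to long-only portfolios with equal means, in the limit of many assets with a positive limiting eigenvalue profile and a support containing the usual box. If a fraction $\rho\le1/2$ of the components is kept, the relaxation captures a vanishing share of the risk premium, however much variance is explained. For $1/2<\rho<1$ we compute the share exactly and prove that its possible values form the interval $[\psi(\rho),1)$ for an explicit function $\psi$, with $\psi(0.75)\approx0.43$. For unrestricted support we also bound from below the true risk of the PCA portfolio. For evenly spread means and bounded eigenvalues, the limiting share is instead the cube root of the explained fraction of variance.

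**Key words.** distributionally robust optimization, principal component analysis, conditional value-at-risk, phase transition, statistical dimension

**AMS subject classifications.** 90C15, 90C59, 60D05

## 1. Introduction.

Distributionally robust optimization (DRO) evaluates a decision under the least favorable distribution consistent with the available information. When that information consists of a polyhedral support, a mean, and a covariance bound, piecewise linear costs lead to semidefinite programs [5]. Their matrices grow with the number $m$ of random parameters.

Cheng, Chen, Najm, Pinar, Safta, and Watson [2] proposed keeping only the $m_1$ leading principal components. They proved that this gives a relaxation whose value increases with $m_1$, and they bounded the gap in terms of a solution of the reduced problem. They also reported instances in which half of the components gave a gap below 1%. Cheramin et al. [3] added conservative approximations and treated further ambiguity sets. Jiang et al. [9] gave a three-asset CVaR example in which the leading component is not the best choice, and they optimized the subspace together with the decision. Outside DRO, Tembine [14] gives examples in which high explained variance does not prevent large decision errors. These works do not determine the gap on typical large instances.

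We study this question for the CVaR problem of [2, section 4.1], with arbitrary eigenvalues and uniformly random eigenvectors. The problem then becomes one of deciding whether a randomly rotated ellipsoid meets a given convex set.

Several related questions are understood. For a random subspace and an orthant, the transition at half of the dimension goes back to Wendel [17] and Cover [4]. Gordon [8] treated a random subspace and an arbitrary set, and Amelunxen et al. [1] located the transition for two convex cones. Thrampoulidis and Hassibi [15] analyzed random orthogonal projections, which in our setting corresponds to equal retained eigenvalues. Kondor, Papp, and Caccioli [10] used the replica method to find the transition at one half for long-only variance minimization with a Gaussian sample covariance matrix. Thus the number $1/2$ itself is classical.

For general rotationally invariant matrices, message passing gives exact asymptotics for penalized least squares when the spectrum is bounded [7, 11]. We expect that the bounded case of our portfolio formula could also be reached that way. Boundedness excludes the spectra most favorable to PCA, such as power laws. Our criterion is nonasymptotic, and it is uniform over all spectra and all convex sets. Its new ingredient is a repeated use of Gordon's inequality that merges eigenspaces two at a time. The idea of obtaining the reverse bound through convex duality comes from [13, 16].

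Our contributions, all for uniformly random eigenvectors, are the following.

1. We give conditions under which the value of the PCA approximation lies above, or below, a given level. They apply to every fixed compact convex feasible set, closed convex support, mean, and spectrum. They differ only by an arbitrarily small shift of a normalized dimension.
2. For long-only portfolios with equal means, under the asymptotic assumptions of section 3, we compute the share of the risk premium that PCA captures and its exact range over all eigenvalue profiles. No profile makes half of the components sufficient. Above one half, the flat spectrum is the worst case.
3. For the same portfolios with unrestricted support, we bound from below the true risk of the PCA solution. For evenly spread means and bounded eigenvalues, we prove a cube-root law.

Section 2 proves the general criterion, and section 3 applies it to portfolios. Section 4 evaluates the formulas, and section 5 concludes.

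## 2. PCA approximation with random eigenvectors.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is its unit ball, and $g$ is a standard Gaussian vector. We write $\mathbf 1$ for the vector of ones and put $e=\mathbf 1/\sqrt m$. An event has *overwhelming probability* if its probability is at least $1-c^{-1}e^{-cm}$. In this section, $c>0$ depends only on the parameters called $\epsilon$, $\eta$, and $J$.

### 2.1. Geometric reformulation.

Let $X\subset\mathbb R^m$ be nonempty, compact, and convex. Let $\mathcal S$ be a closed convex set containing $\mu$. Write the covariance bound as $\Sigma=U\Lambda U^T$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\geq 0$ and eigenvectors $U_1,\dots,U_m$. Put $\Sigma_{m_1}=\sum_{i\le m_1}\lambda_iU_iU_i^T$.

The PCA approximation of [2] uses the set $\mathcal D_{m_1}$ of distributions on $\mathcal S$ with mean $\mu$ and covariance at most $\Sigma_{m_1}$. For $\alpha\in(0,1)$ its value is

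$$Z^*(m_1)=\min_{x\in X}\ \sup_{F\in\mathcal D_{m_1}}\mathrm{CVaR}^F_{1-\alpha}(x^T\xi).\tag{2.1}$$

The original problem has value $Z^*(m)$, and the nominal problem has value $Z^*(0)$. We call $Z^*(m_1)-Z^*(0)$ the *risk premium*. A ratio of premiums is unaffected by adding a constant to the cost.

*Assumption* 1. The matrix $U$ is uniformly (Haar) distributed on the orthogonal group, and the eigenvalues are deterministic.

Put $\kappa=\sqrt{(1-\alpha)/\alpha}$ and

$$\mathcal K_t=\{w:\ \mu+w\in\mathcal S,\ \ \mu-\kappa^{-2}w\in\mathcal S,\ \ (\mu+w)^Tx\ge t\ \ \forall x\in X\}.$$

The next lemma is the standard two-point reduction; compare [6].

LEMMA 2.1. *We have $Z^*(m_1)\ge t$ if and only if $\mathcal K_t$ meets the ellipsoid $\kappa\Sigma_{m_1}^{1/2}B$. If $\mathcal S=\mathbb R^m$, the objective of (2.1) is $\mu^Tx+\kappa(x^T\Sigma_{m_1}x)^{1/2}$.*

*Proof.* The CVaR is the maximum of $\mathbf E[\zeta x^T\xi]/\alpha$ over random variables $\zeta\in[0,1]$ with mean $\alpha$. Given $\zeta$, let $w=\mathbf E[\zeta(\xi-\mu)]/\alpha$. The points $\mu+w$ and $\mu-\kappa^{-2}w$ are weighted means of $\xi$, so they lie in $\mathcal S$. Since $\zeta$ has variance at most $\alpha(1-\alpha)$, we have $y^Tw\le\kappa(y^T\Sigma_{m_1}y)^{1/2}$ for every $y$. Thus $w\in\kappa\Sigma_{m_1}^{1/2}B$.

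Conversely, for any $w$ with these properties, the distribution with masses $\alpha$ and $1-\alpha$ at the two points belongs to $\mathcal D_{m_1}$. The objective of (2.1) is therefore the maximum of $(\mu+w)^Tx$ over such $w$. The minimax theorem completes the proof. □

### 2.2. Convex cones and random eigenspaces.

We use Gordon's inequality [8] in the following form, a special case of the min-max version in [16]. Let $T$ be a compact subset of the unit sphere of $\mathbb R^n$, and let $E_1$ be a uniformly random subspace of codimension $n_2$. Then

$$\mathbf P(E_1\cap T\ne\emptyset)\le2\,\mathbf P\Big(\max_{y\in T}g^Ty\ge\|g'\|\Big),\tag{2.2}$$

where $g\in\mathbb R^n$ and $g'\in\mathbb R^{n_2}$ are independent standard Gaussian vectors. We also use concentration of Lipschitz functions on the sphere and in Gauss space, and the elementary inequality

$$\cos\chi-\cos(\chi+\eta)\ge1-\cos\eta\qquad(\chi,\eta\ge0,\ \chi+\eta\le\pi).\tag{2.3}$$

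The first step shows that two random eigenspaces can be merged at the cost of deleting one random direction.

LEMMA 2.2. *Let $E=E_1\oplus E_2$ be a uniformly random orthogonal splitting of a Euclidean space of dimension $n$, with $\dim E_i=n_i\ge1$. Let $\theta$ be a uniformly random unit vector of $E$. Let $Q$ be compact, and let $v:Q\to E$ and $f:Q\to\mathbb R$ be continuous, with $\|v\|\le1$. For $\eta\in(0,1)$,*

$$\begin{aligned}&\mathbf P\big(\exists z\in Q:\ \sqrt{n_1}\|P_{E_1}v(z)\|+\sqrt{n_2}\|P_{E_2}v(z)\|\le f(z)\big)\\&\qquad\le4\,\mathbf P\big(\exists z\in Q:\ \sqrt n\|P_{\theta^\perp}v(z)\|\le f(z)+\eta\sqrt n\big)+c^{-1}e^{-cn},\end{aligned}$$

*where $P$ denotes orthogonal projection and $c>0$ depends only on $\eta$.*

*Proof.* If $f(z)\ge\sqrt n\|v(z)\|$ for some $z$, the event on the right is certain. Otherwise discard the points with $f(z)<0$. On the remaining compact set, $v\ne0$, and we can write $f=\sqrt n\|v\|\cos\gamma$ with a continuous $\gamma\in(0,\pi/2]$.

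Define $\phi\in(0,\pi/2)$ by $\cos^2\phi=n_1/n$. Then

$$\sqrt{n_1}\|P_{E_1}v\|+\sqrt{n_2}\|P_{E_2}v\|=\sqrt n\|v\|\cos\big(\angle(v,E_1)-\phi\big).$$

The event on the left thus says that, for some $z$, either $\angle(v,E_1)\le\phi-\gamma$ or $\angle(v,E_2)\le\pi/2-\phi-\gamma$. The two cases are exchanged by swapping the indices, so we treat the first.

In that case $E_1$ meets the compact set $T$ of unit vectors $y$ with $\angle(y,v(z))\le\phi-\gamma(z)$ for some $z$. Apply (2.2), and take $\theta=g/\|g\|$. Outside an event of probability $c^{-1}e^{-cn}$, Gaussian concentration and (2.3) give

$$\|g'\|/\|g\|\ge\sin\phi-(1-\cos\eta)\ge\cos(\pi/2-\phi+\eta).$$

The event on the right of (2.2) then yields $y\in T$ with $\angle(\theta,y)\le\pi/2-\phi+\eta$. For the corresponding $z$ we get $\angle(\theta,v)\le\pi/2-\gamma+\eta$. Hence $\|P_{\theta^\perp}v\|\le\|v\|(\cos\gamma+\eta)$. Adding the bounds for the two cases and decreasing $c$ proves the lemma. □

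For a closed convex cone $C$, let $\Pi_C$ be the projection onto $C$, so that $\|\Pi_Cg\|=\max_{y\in C\cap B}g^Ty$. Define

$$d(C)=\tfrac1m\mathbf E\|\Pi_Cg\|^2,\qquad\Theta(C)=\arcsin\sqrt{d(C)}.$$

Thus $m\,d(C)$ is the statistical dimension of [1]. The dual cone $C^*$ satisfies $d(C^*)=1-d(C)$.

Fix $J\ge2$ and suppose $m\ge J^2$. Split $\{1,\dots,m\}$ into consecutive intervals $I_1,\dots,I_J$, of which the first $J-1$ have length $\lfloor m/J\rfloor$. Then $\lfloor m/J\rfloor\le|I_J|\le2m/J$. Let $P_I$ project onto the span of $\{U_i:i\in I\}$. For a unit vector $y$, define $\omega(y)\in[0,\pi/2]$ by

$$\cos\omega(y)=\sum_{j=1}^J\sqrt{|I_j|/m}\,\|P_{I_j}y\|.$$

This angle measures how unevenly $y$ is spread over the groups of eigenvectors. Finally, $\mathrm{cap}(y,r)$ is the set of unit vectors within angle $r$ of $y$.

PROPOSITION 2.3. *Let Assumption 1 hold, and let $\eta\in(0,1)$. Let $\mathcal C$ be a deterministic family of closed convex cones, totally ordered by inclusion. With overwhelming probability,*

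$$\omega(y)+r\le\Theta(C)+\eta$$

*for all $C\in\mathcal C$ with $\Theta(C)+\eta\le\pi/2$, all unit vectors $y$, and all $r\in[0,\pi/2]$ such that $\mathrm{cap}(y,r)\subset C$.*

*Proof.* First consider one cone $C$, and write $\Theta=\Theta(C)$. Let $Q$ be the compact set of admissible pairs $(y,r)$, and put $\gamma=(\Theta+\eta-r)_+$.

Set $N_1=I_1$. For $j\ge2$, obtain $N_j$ from $N_{j-1}\cup I_j$ by deleting the last index of $I_j$. With $\eta_0=(1-\cos(\eta/2))/(2J)$, define

$$F_j(y)=\sqrt{|N_j|}\,\|P_{N_j}y\|+\sum_{i>j}\sqrt{|I_i|}\,\|P_{I_i}y\|,$$

$$p_j=\mathbf P\big(\exists(y,r)\in Q:\ F_j(y)\le\sqrt m\,(\cos\gamma+(j-1)\eta_0)\big).$$

Since $F_1=\sqrt m\cos\omega$, the assertion fails with probability at most $p_1$.

Condition on the columns of $U$ with indices outside $N_{j-1}\cup I_j$. The other columns form a uniformly random orthonormal basis of a fixed space $E$, and the terms with $i>j$ are fixed. Apply Lemma 2.2 with $v=P_Ey$ and tolerance $\eta_0$, taking for $\theta$ the column with the deleted index. Averaging gives $p_{j-1}\le4p_j+c^{-1}e^{-cm}$. It therefore suffices to show that $p_J$ is exponentially small.

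Let $W$ be the span of the $J-1$ deleted columns. Then $F_J(y)=\sqrt{m-J+1}\,\|P_{W^\perp}y\|$. For large $m$, the event defining $p_J$ yields $(y,r)\in Q$ with

$$\|P_{W^\perp}y\|\le\cos\gamma+J\eta_0+J/m\le\cos\gamma+1-\cos(\eta/2).$$

By (2.3),

$$\angle(y,W)\le\pi/2-\gamma+\eta/2\le(\pi/2-\Theta-\eta/2)+r.$$

So $\mathrm{cap}(y,r)$ contains a point within angle $\pi/2-\Theta-\eta/2$ of $W$. Consequently some unit vector $w\in W$ satisfies

$$\|\Pi_Cw\|\ge\sin(\Theta+\eta/2)\ge\sin\Theta+1-\cos(\eta/2).\tag{2.4}$$

The function $\|\Pi_C\cdot\|$ is 1-Lipschitz, and its mean on the sphere is at most $\sin\Theta$. Any fixed unit combination of the deleted columns is uniform on the sphere. Concentration and a finite net of the unit sphere of $\mathbb R^{J-1}$ show that (2.4) has exponentially small probability.

Now consider the whole family. For each integer $i$ with $0\le i\eta/2\le\pi/2-\eta/2$, take the closure of the union of all members with $\Theta(C)\le i\eta/2$, if there are any. This is a convex cone. By separability and monotone convergence, its angle is at most $i\eta/2$. Applying the result for one cone, with tolerance $\eta/2$, to these finitely many cones completes the proof. □

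### 2.3. Value of the PCA approximation.

For a nonempty closed convex set $\mathcal K$ and $a>0$, define

$$C_a=\{y:\ y^Tw\ge a\|y\|\ \ \forall w\in\mathcal K\},\qquad d_{\mathcal K}(a)=d(C_a).$$

For $d\in[0,1]$, define

$$\ell(d)=\min\Big\{\sum_i\lambda_iz_i^2:\ \|z\|\le1,\ e^Tz\ge\sqrt{1-d}\Big\}.\tag{2.5}$$

Set $\ell(d)=0$ for $d>1$ and $\ell(d)=\infty$ for $d<0$. The function $d_{\mathcal K}$ depends only on the set, and $\ell$ depends only on the spectrum. Dualizing the constraint $\|z\|^2\le1$ gives, for $0<d\le1$,

$$\ell(d)=\sup_{\nu>0}\Big\{\frac{1-d}{G_m(\nu)}-\nu\Big\},\qquad G_m(\nu)=\frac1m\sum_i\frac1{\lambda_i+\nu}.\tag{2.6}$$

THEOREM 2.4. *Let Assumption 1 hold, let $\epsilon\in(0,1)$, and let $\mathcal K\subset\mathbb R^m$ be a deterministic nonempty closed convex set. With overwhelming probability, the following hold simultaneously for all $\lambda_1\ge\dots\ge\lambda_m\ge0$, where $\mathcal E=U\Lambda^{1/2}B$.*

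1. *If $\ell(d_{\mathcal K}(a)+\epsilon)\ge a^2$ for all $0<a\le\mathrm{dist}(0,\mathcal K)$, then $\mathcal K\cap\mathcal E\ne\emptyset$.*
2. *If $\ell(d_{\mathcal K}(a)-\epsilon)<a^2$ for some $a>0$, then $\mathcal K\cap\mathcal E=\emptyset$.*

*Proof.* Let $\eta=\epsilon/4$, and choose $J$ with $\sqrt{3/J}\le1-\cos\eta$. We may assume $m\ge J^2$. We work on the event that Proposition 2.3 holds for both families $\{C_a\}$ and $\{C_a^*\}$.

*Part 1.* Suppose the sets are disjoint. Strict separation gives a unit vector $y$ with

$$a:=\inf_{w\in\mathcal K}y^Tw>(y^T\Sigma y)^{1/2}.$$

Then $y\in C_a$ and $0<a\le\mathrm{dist}(0,\mathcal K)$. Put $d=d_{\mathcal K}(a)$. The hypothesis forces $d+\epsilon<1$, so $\Theta(C_a)+\eta\le\pi/2$. Proposition 2.3 with $r=0$ gives $\cos\omega(y)\ge\sqrt{1-d}-\eta$.

We shift the mass of $y$ one group toward the smaller eigenvalues. Let $b_j=\|P_{I_j}y\|$. Define $z$ to be zero on $I_1$ and equal to $b_j/\sqrt{|I_{j+1}|}$ on $I_{j+1}$ for $j<J$. Then $\|z\|\le1$, and the ordering of the eigenvalues gives $\sum_i\lambda_iz_i^2\le y^T\Sigma y$. Moreover,

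$$e^Tz\ge\cos\omega(y)-\sqrt{2/J}\ge\sqrt{1-d}-\epsilon/2\ge\sqrt{1-d-\epsilon}.$$

Hence $\ell(d+\epsilon)\le y^T\Sigma y<a^2$, a contradiction.

*Part 2.* Put $d=d_{\mathcal K}(a)$. The hypothesis forces $d\ge\epsilon$. Suppose that $w=U\Lambda^{1/2}p\in\mathcal K$ with $\|p\|\le1$. Since $C_a\ne\{0\}$, we have $\|w\|\ge a$.

By the definition of $C_a$, the ball $w+aB$ lies in $C_a^*$. Thus $\mathrm{cap}(y,r)\subset C_a^*$ for $y=w/\|w\|$ and $r=\arcsin(a/\|w\|)$. Also $\Theta(C_a^*)=\pi/2-\arcsin\sqrt d\le\pi/2-\eta$. Proposition 2.3 gives

$$\omega(y)+r\le\pi/2-\arcsin\sqrt d+\eta.\tag{2.7}$$

This time we shift toward the larger eigenvalues. With $b_j=\|P_{I_j}y\|$, define $z'$ to be zero on $I_J$ and equal to $b_j/\sqrt{|I_{j-1}|}$ on $I_{j-1}$ for $j\ge2$. Then $\|z'\|\le1$. The ordering of the eigenvalues gives $\|w\|z'=\Lambda^{1/2}p'$ for some $p'$ with $\|p'\|\le1$. By (2.3),

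$$e^Tz'\ge\cos\omega(y)-\sqrt{3/J}\ge\cos(\omega(y)+\eta).$$

Let $z$ attain $\ell(d-\epsilon)$. Extend $z$ and $z'$ to unit vectors of $\mathbb R^{m+2}$, using a different new coordinate for each, and extend $e$ by zeros. By the triangle inequality through $e$ and (2.7), the angle between the two extended vectors is at most

$$\arcsin\sqrt{d-\epsilon}+\omega(y)+\eta\le\pi/2-r-\epsilon+2\eta\le\pi/2-r.$$

Here we used that $\arcsin\sqrt d$ has derivative at least one. It follows that $z^Tz'\ge\sin r$, and therefore

$$a\le\|w\|\,z^Tz'=z^T\Lambda^{1/2}p'\le\sqrt{\ell(d-\epsilon)}<a.$$

This is a contradiction. □

Let $\ell_{m_1}$ denote (2.5) for the truncated spectrum $(\lambda_1,\dots,\lambda_{m_1},0,\dots,0)$.

COROLLARY 2.5. *Let Assumption 1 hold, let $\epsilon\in(0,1)$, and let $X,\mathcal S,\mu,t$ be deterministic with $\mathcal K_t\ne\emptyset$. With overwhelming probability, for all spectra and all $m_1$:*

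1. *$Z^*(m_1)\ge t$ if $\kappa^2\ell_{m_1}(d_{\mathcal K_t}(a)+\epsilon)\ge a^2$ for all $0<a\le\mathrm{dist}(0,\mathcal K_t)$;*
2. *$Z^*(m_1)<t$ if $\kappa^2\ell_{m_1}(d_{\mathcal K_t}(a)-\epsilon)<a^2$ for some $a>0$.*

*Proof.* Combine Lemma 2.1 with Theorem 2.4 for the truncated spectrum multiplied by $\kappa^2$. □

To check the first condition we will use the bound

$$\|\Pi_{C_a}g\|\le\big(\mathrm{dist}(-g,s\mathcal K)-sa\big)_+\qquad(s>0).\tag{2.8}$$

It holds because $y^Tg\le\|g+sw\|-sa$ for every unit vector $y\in C_a$ and every $w\in\mathcal K$.

## 3. PCA approximation for long-only portfolios.

In this section we let $m\to\infty$ with $\alpha$ fixed.

*Assumption* 2. The feasible set is $X=\{x\ge0:\mathbf 1^Tx=1\}$, and $m_1/m\to\rho\in(0,1]$. The functions $z\mapsto\lambda_{\lceil zm\rceil}$ converge almost everywhere to a nonincreasing profile $L:(0,1)\to(0,\infty)$. For a fixed $b>0$, the support contains the box $\{\xi:|\xi_i-\mu_i|\le b\sqrt{\Sigma_{ii}}\ \ \forall i\}$.

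*Remark* 1. The support may depend on $U$, and both the box itself and $\mathbb R^m$ are allowed. The profile need not be bounded or integrable. For example, eigenvalues proportional to $i^{-p}$ give $L(z)=z^{-p}$ after a change of units.

By concentration on the sphere, all diagonal entries of $\Sigma$ exceed $\lambda_{\lceil m/2\rceil}/4$ with overwhelming probability. Hence there is a constant $b_0>0$ such that, almost surely for all large $m$,

$$\{w\in[-b_0,b_0]^m:\ w\ge t\mathbf 1-\mu\}\subset\mathcal K_t\subset\{w:\ w\ge t\mathbf 1-\mu\}.\tag{3.1}$$

The two outer sets are deterministic, so Theorem 2.4 applies to them. All almost sure statements below follow from the Borel–Cantelli lemma.

### 3.1. Equal means.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $1/2<k<1$, put

$$A(k)=\frac{\beta}{\beta k+\varphi(\beta)},\qquad\beta=\Phi^{-1}(k).$$

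Then $0<A<1$, with limits $0$ at $k=1/2$ and $1$ at $k=1$. For $0<k<\rho$, let $\nu_\rho(k)$ be the unique positive solution of

$$\int_0^\rho\frac{L(z)}{L(z)+\nu}\,dz=k.$$

Define $V(\rho)=0$ for $\rho\le1/2$, and otherwise

$$V(\rho)=\sup_{1/2<k<\rho}A(k)\,\frac{k\,\nu_\rho(k)}{1-k}.\tag{3.2}$$

We need some auxiliary functions. Let $M_0(\beta)=\Phi(\beta)$, and let $M_j(\beta)=\mathbf E(\beta+g_1)_+^j$ for $j=1,2$. They satisfy

$$M_1=\beta M_0+\varphi,\qquad M_2=\beta M_1+M_0,\qquad M_1'=M_0,\qquad M_2'=2M_1.$$

For $v\in[0,1]$ and $u\in[1,\pi]$, put

$$h(v)=\inf_{\beta>0}\{\sqrt{M_2(\beta)}-\beta v\},\qquad q(u)=u\,h(u^{-1/2})^2.$$

Finally, let

$$G(\nu)=\int_0^\rho\frac{dz}{L(z)+\nu}+\frac{1-\rho}\nu,$$

and let $\ell_\infty$ be given by (2.6) with $G$ in place of $G_m$. Note that $1-\nu G(\nu)=\int_0^\rho L/(L+\nu)$, which tends to zero as $\nu\to\infty$. Hence $\ell_\infty$ is finite, nonnegative, and convex on $(0,1]$.

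LEMMA 3.1. *The following statements hold.*

1. *The function $h$ is continuous and nonnegative, and it is constant on $[0,\pi^{-1/2}]$. As $\beta$ runs over $[0,\infty)$, the ratio $v=M_1/\sqrt{M_2}$ runs over $[\pi^{-1/2},1)$, and $h(v)=M_0/\sqrt{M_2}$.*
2. *The function $q$ is concave. The minimum of $ku-q(u)$ over $[1,\pi]$ equals $kA(k)$ for $1/2<k<1$, and it is nonpositive for $k\le1/2$.*
3. *$V(\rho)=\inf_{1<u\le\pi}u\,\ell_\infty(q(u)/u)$. In particular, $V(\rho)$ is finite.*

*Proof.* The derivative of $\sqrt{M_2}$ is $M_1/\sqrt{M_2}$. It is strictly increasing because $M_1^2<M_0M_2$, and its limits at $0$ and $\infty$ are $\pi^{-1/2}$ and $1$. This identifies the minimizer in the definition of $h$. Together with $0\le\sqrt{M_2}-\beta\to0$, it proves part 1.

In terms of $\beta$, we have $u=M_2/M_1^2$ and $q=M_0^2/M_1^2$. Differentiating and using $M_1^2-M_0M_2=\varphi M_1-M_0^2$ gives $dq/du=M_0(\beta)$. Since $u$ decreases with $\beta$, the function $q$ is concave. For $k>1/2$ the minimum is attained where $M_0=k$, and its value is $M_0(M_2-M_0)/M_1^2=kA(k)$. For $k\le1/2$, use $q(\pi)=\pi/2$. This proves part 2.

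For part 3, consider

$$H(u,\nu)=\frac{u-q(u)}{G(\nu)}-u\nu=\frac{(1-\nu G(\nu))\,u-q(u)}{G(\nu)}.$$

It is convex in $u$. It is concave in $\nu$, because $u\ge q(u)$ and the harmonic mean $1/G(\nu)$ is concave. Sion's theorem [12] gives

$$\min_{1\le u\le\pi}\ \sup_{\nu>0}H=\sup_{\nu>0}\ \min_{1\le u\le\pi}H.$$

On the left, the inner supremum is a nonnegative convex function of $u$, equal to $u\,\ell_\infty(q(u)/u)$ for $u>1$. By convexity, removing the endpoint $u=1$ does not change its infimum. On the right, part 2 with $k=1-\nu G(\nu)$ gives $V(\rho)$. □

THEOREM 3.2. *Let Assumptions 1 and 2 hold, and let $\mu=\mu_0\mathbf 1$. Then, almost surely,*

$$\sqrt m\,\big(Z^*(m_1)-Z^*(0)\big)\longrightarrow\kappa\sqrt{V(\rho)}.$$

*Proof.* Here $Z^*(0)=\mu_0$. Write $t=\mu_0+\tau/\sqrt m$. In this proof $G_m$ refers to the truncated spectrum. By bounded convergence, $G_m(\nu)\to G(\nu)$ for every $\nu>0$.

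*Lower bound.* We may assume $\rho>1/2$. Fix $k\in(1/2,\rho)$ and $\nu=\nu_\rho(k)$, so that $G(\nu)=(1-k)/\nu$. Fix $\tau>0$ with $\tau^2<\kappa^2kA(k)/G(\nu)$. Take $\mathcal K=[\tau/\sqrt m,b_0]^m$, whose distance from the origin is $\tau$.

For $\beta>0$ and $s=\beta\sqrt m/\tau$, the quantity $m^{-1/2}\mathrm{dist}(-g,s\mathcal K)$ converges in mean square to $\sqrt{M_2(\beta)}$. By (2.8),

$$\sqrt{d_{\mathcal K}(\tau v)}\le\sqrt{M_2(\beta)}-\beta v+o(1)$$

uniformly in $v\in(0,1]$. By compactness, finitely many values of $\beta$ approximate the infimum $h$ uniformly. With $\bar v=\max\{v,\pi^{-1/2}\}$, Lemma 3.1 now gives

$$d_{\mathcal K}(\tau v)\le h(\bar v)^2+o(1)\le k-kA(k)\bar v^2+o(1).$$

Inserting our $\nu$ in (2.6), we obtain

$$\ell_{m_1}(d_{\mathcal K}(\tau v)+\epsilon)\ge\frac{kA(k)\bar v^2-\epsilon-o(1)}{G(\nu)}.$$

Since $\bar v^2\ge1/\pi$, the right side exceeds $\tau^2v^2/\kappa^2$ for all $v\in(0,1]$ when $\epsilon$ is small and $m$ is large. Theorem 2.4(1), Lemma 2.1, and (3.1) give $Z^*(m_1)\ge t$ for all large $m$. Optimizing over $\tau$ and $k$ proves the lower bound.

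*Upper bound.* We first check that

$$\limsup_{m\to\infty}\ell_{m_1}(d)\le\ell_\infty(d)\qquad(0<d<1).\tag{3.3}$$

The function $\nu G_m(\nu)$ is nondecreasing. It exceeds $1-d$ at some fixed $\nu'$ for all large $m$, so the values $\nu\ge\nu'$ contribute only negative terms to (2.6). Since $1/G_m$ is increasing, excluding the values $\nu<\nu''$ lowers the supremum by at most $\nu''$. On $[\nu'',\nu']$ the convergence is uniform. Letting $\nu''\downarrow0$ proves (3.3).

Now fix $\tau>\kappa\sqrt{V(\rho)}$. By Lemma 3.1 there is $\beta\ge0$ such that $v=M_1/\sqrt{M_2}$ and $d=M_0^2/M_2$ satisfy $\kappa^2\ell_\infty(d)<\tau^2v^2$. By continuity, we can choose $a\in(0,\tau v)$ and $\epsilon\in(0,d/2)$ with $\kappa^2\ell_\infty(d-2\epsilon)<a^2$.

Take $\mathcal K=[\tau/\sqrt m,\infty)^m$ and $y=(\beta\mathbf 1+g)_+$. The law of large numbers gives

$$\min_{w\in\mathcal K}\frac{y^Tw}{\|y\|}\to\tau v,\qquad\frac{g^Ty}{\sqrt m\,\|y\|}\to\sqrt d.$$

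Thus $y\in C_a$ with probability tending to one, and $d_{\mathcal K}(a)\ge d-\epsilon$ for large $m$. By (3.3), $\kappa^2\ell_{m_1}(d_{\mathcal K}(a)-\epsilon)<a^2$ for large $m$. Theorem 2.4(2), Lemma 2.1, and (3.1) give $Z^*(m_1)<t$. □

### 3.2. The best and worst spectra.

By Theorem 3.2, the share of the premium captured by PCA converges almost surely:

$$\frac{Z^*(m_1)-Z^*(0)}{Z^*(m)-Z^*(0)}\longrightarrow R_L(\rho):=\sqrt{\frac{V(\rho)}{V(1)}}.$$

For $1/2<\rho<1$, define

$$\psi(\rho)=\Big(\max_{1/2<k<\rho}A(k)\,\frac{\rho-k}{1-k}\Big)^{1/2}.$$

THEOREM 3.3. *If $\rho\le1/2$, then $R_L(\rho)=0$ for every profile $L$. If $1/2<\rho<1$, the set of values of $R_L(\rho)$ over all profiles is exactly $[\psi(\rho),1)$. Constant profiles attain the lower endpoint.*

*Proof.* The first statement follows from $V(\rho)=0<V(1)$. Let $1/2<\rho<1$. We claim that

$$\nu_\rho(k)\ge c_k\,\nu_1(k),\qquad c_k:=\frac{\rho-k}{1-k},\qquad 0<k<\rho.\tag{3.4}$$

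Put $\nu=\nu_1(k)$, $\theta=L/(L+\nu)$, and $D=\theta+c_k(1-\theta)$. Both $\theta$ and $D$ are nonincreasing functions on $(0,1)$. Since $\int_0^1\theta=k$ and $1-\rho=(1-k)(1-c_k)$,

$$\int_0^\rho(1-\theta)\le1-k-(1-\rho)(1-\theta(\rho))=(1-k)D(\rho).$$

It follows that

$$\int_0^\rho\frac{c_k\nu}{L+c_k\nu}=\int_0^\rho\frac{c_k(1-\theta)}D\le c_k(1-k)=\rho-k.$$

Hence $\int_0^\rho L/(L+c_k\nu)\ge k$, which proves (3.4).

Next put $\Gamma(k)=k\nu_1(k)/(1-k)$. At $\nu=\nu_1(k)$ it equals $\big(\int_0^1(L+\nu)^{-1}\big)^{-1}-\nu$. The derivative of this expression in $\nu$ is nonnegative by the Cauchy–Schwarz inequality. Thus $\Gamma$ is nonincreasing in $k$, and so is $c_k$.

Take $k_1\in(1/2,\rho)$ and $k_2\in(1/2,1)$, and let $k=\min\{k_1,k_2\}$. Since $A\le1$, we have $A(k)\ge A(k_1)A(k_2)$. By (3.4),

$$V(\rho)\ge A(k)\,c_k\,\Gamma(k)\ge\big[A(k_1)c_{k_1}\big]\big[A(k_2)\Gamma(k_2)\big].$$

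Taking suprema gives $V(\rho)\ge\psi(\rho)^2V(1)$. For $L\equiv1$ we have $\nu_\rho(k)=(\rho-k)/k$, so $V(\rho)=\psi(\rho)^2$ and $V(1)=1$.

For any profile, the function maximized in (3.2) is continuous and tends to zero at both ends of $(1/2,\rho)$. Its maximum is therefore attained at some $k$. Since $\nu_1(k)>\nu_\rho(k)$, we get $R_L(\rho)<1$.

Finally, let $L$ equal $1$ on $(0,\rho)$ and $s\in(0,1]$ on $[\rho,1)$. Then $V(\rho)=\psi(\rho)^2$ for every $s$. Changing the (possibly truncated) profile by at most $\epsilon$ changes $\ell_\infty$ by at most $\epsilon$, as a shift of $\nu$ in (2.6) shows. By Lemma 3.1(3), $V(1)$ is therefore $\pi$-Lipschitz in $s$ and tends to $\psi(\rho)^2$ as $s\downarrow0$. Hence $R_L(\rho)$ takes every value in $[\psi(\rho),1)$. □

*Remark* 2. Other low-rank techniques, as suggested in [2, section 2.2], do not move the threshold if they treat signs symmetrically. Suppose $\xi-\mu$ is confined to a random $m_1$-dimensional subspace whose law is invariant under coordinate sign changes. With equal means, the premium is positive only if this subspace meets the open positive orthant. By the classical count of orthants [4, 17], this has probability at most $2^{1-m}\sum_{j<m_1}\binom{m-1}j$, which is exponentially small for $\rho<1/2$. The optimized subspaces of [9] depend on $X$ and are not subject to this bound.

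### 3.3. Quality of PCA solutions.

A PCA solution can place weight in the discarded directions, where the relaxation charges no risk. The next result bounds the resulting true risk from below.

COROLLARY 3.4. *In the setting of Theorem 3.2, let $\mathcal S=\mathbb R^m$ and $1/2<\rho<1$. Let $k$ attain (3.2), and put $\nu=\nu_\rho(k)$. Almost surely, any optimal solutions $\hat x$ of the PCA approximations satisfy*

$$\liminf_{m\to\infty}\frac{\kappa(\hat x^T\Sigma\hat x)^{1/2}}{Z^*(m)-Z^*(0)}\ge R_L(\rho)\left(1+\frac{\int_\rho^1L}{\int_0^\rho\nu^2L/(L+\nu)^2}\right)^{1/2}.\tag{3.5}$$

*Proof.* For $s\in(0,1)$, the matrix $\Sigma^s=\Sigma_{m_1}+s(\Sigma-\Sigma_{m_1})$ has the profile $L_s$ that equals $L$ on $(0,\rho)$ and $sL$ on $[\rho,1)$. Let $\nu^s$ solve $\int_0^1L_s/(L_s+\nu^s)=k$.

Apply Theorem 3.2 to $\Sigma^s$ with all components, and use the same $k$ in (3.2). This gives $\liminf m\,\hat x^T\Sigma^s\hat x\ge V(\rho)\nu^s/\nu$. Since $m\,\hat x^T\Sigma_{m_1}\hat x\to V(\rho)$, we obtain

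$$\liminf_{m\to\infty}m\,\hat x^T\Sigma\hat x\ge V(\rho)\Big(1+\frac{\nu^s-\nu}{s\nu}\Big).$$

Implicit differentiation shows that the derivative of $\nu^s$ at $s=0$ is $\int_\rho^1L\big/\big(\nu\int_0^\rho L/(L+\nu)^2\big)$. Let $s\downarrow0$ along a sequence, divide by $V(1)$, and take square roots. □

### 3.4. Evenly spread means.

In the random experiments of [2], the means are spread over an interval. Only a small fraction of the assets is then competitive, and the answer changes.

PROPOSITION 3.5. *Let Assumptions 1 and 2 hold, with $\lambda_1$ bounded in $m$. Let $\mu_i=\mu_0+\Delta i/m$, where $\mu_0$ and $\Delta>0$ are fixed. Then, almost surely,*

$$m^{1/3}\big(Z^*(m_1)-Z^*(0)\big)\longrightarrow\Big(3\Delta\kappa^2\int_0^\rho L\Big)^{1/3}.$$

*In particular, the captured share of the premium tends to $\big(\int_0^\rho L\big/\int_0^1L\big)^{1/3}$.*

*Proof.* Here $Z^*(0)=\mu_0+\Delta/m$. Put $\bar\lambda=\int_0^\rho L$. For $\tau>0$, let $t=\mu_0+\tau m^{-1/3}$ and $p=(t\mathbf 1-\mu)_+$. Then $\|p\|^2\to\tau^3/(3\Delta)$.

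Suppose this limit exceeds $\kappa^2\bar\lambda$. Concentration on the sphere gives $p^T\Sigma_{m_1}p/\|p\|^2\to\bar\lambda$. For large $m$, the portfolio $x=p/\mathbf 1^Tp$ thus satisfies $\mu^Tx+\kappa(x^T\Sigma_{m_1}x)^{1/2}<t$. Hence $Z^*(m_1)<t$.

Suppose instead that the limit is below $\kappa^2\bar\lambda$. Let $\mathcal K$ be the left set in (3.1), so that $\mathrm{dist}(0,\mathcal K)=\|p\|$ for large $m$. By (2.8), for every $s>0$,

$$\limsup_{m\to\infty}\ \sup_{a>0}d_{\mathcal K}(a)\le\int_0^1\mathbf E\,\mathrm{dist}\big(g_1,[-s\min\{\Delta z,b_0\},\,sb_0]\big)^2dz.$$

The right side tends to zero as $s\to\infty$. Every feasible point of (2.5) lies within $\sqrt{2d}$ of $e$, so

$$\sqrt{\ell_{m_1}(d)}\ge\sqrt{\bar\lambda}-\sqrt{2\lambda_1d}-o(1).$$

Theorem 2.4(1) with a small $\epsilon$ now gives $Z^*(m_1)\ge t$ for all large $m$. □

## 4. Numerical values.

Table 4.1 evaluates (3.2) and (3.5) for two spectra. The entries are rounded values of the limiting formulas, not simulation results.

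*Table 4.1. Equal means. Both quantities are multiples of the optimal premium of the original problem.*

| Spectrum | Quantity | $\rho=0.5$ | $\rho=0.75$ | $\rho=0.9$ |
|---|---|---|---|---|
| Constant | Premium reported by PCA | 0 | 0.43 | 0.70 |
| Constant | Lower bound (3.5) on the true premium of the PCA portfolio | – | 1.55 | 1.41 |
| $\lambda_i\propto i^{-2}$ | Premium reported by PCA | 0 | 0.60 | 0.84 |
| $\lambda_i\propto i^{-2}$ | Lower bound (3.5) on the true premium of the PCA portfolio | – | 1.12 | 1.06 |

For the second spectrum, 61 components explain 99% of the variance however large $m$ is. Nevertheless, $m/2$ components capture none of the premium in the limit, and $3m/4$ components capture about 60%.

These values do not contradict the experiments in [2]. Those use different random instances and divide the gap by $|Z^*(m)|$. In the setting of Proposition 3.5 with $\mu_0\ne0$, that relative gap is $O(m^{-1/3})$ even if no component is kept. A small gap in this normalization therefore need not mean that the risk has been captured.

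## 5. Conclusions and future work.

For uniformly random eigenvectors, the value of the PCA approximation of a robust CVaR problem is governed by two scalar functions. One depends only on the constraints, the support, and the mean, and the other only on the spectrum. For long-only portfolios with equal means, under Assumption 2, more than half of the components are necessary to capture any fixed share of the premium. Above one half, $\psi(\rho)$ is the best guarantee that holds for every eigenvalue profile.

Two extensions remain open. Market covariance matrices often have a dominant eigenvector with positive entries, which Assumption 1 does not model. Costs that depend on several linear forms of $\xi$ would require a version of Proposition 2.3 for tuples of vectors.
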